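# The Exact Price of Model Updates in Anytime-Valid Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime-valid conformal risk control keeps the risks of a whole sequence of prediction sets below a level $\alpha$ while the calibration set grows. For a fixed model, these risks converge to $\alpha$. We determine how far this extends when the model is updated by a trainer who sees the published thresholds but never the calibration data. With one update per $m$ calibration points, the largest limiting risk that a valid procedure can guarantee is exactly $\max\{\alpha-1/m,0\}$. For $m>1/\alpha$ we also identify the optimal long-run distribution of the risks, which is uniform on $[\alpha-1/m,\alpha]$. The lower bound holds for all procedures, and a new procedure attains it for general bounded monotone losses. With $n^a$ updates among the first $n$ points, $0<a<1$, the optimal distance to $\alpha$ is $n^{-\min\{1-a,\,1/2\}+o(1)}$. Finally, the usual corrected empirical quantile can exceed $\alpha$ at almost every release, even if each update changes the model only on a set of probability zero.

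## 1 Introduction

A prediction set $\mathcal C(X)$ is usually built by thresholding the score of a trained model, with the threshold chosen on held-out calibration data. When these data accumulate, the threshold is revised repeatedly. Hultberg, Zachariah and Ribeiro (2026) show how to revise it so that, with probability $1-\delta$, *every* resulting set has risk at most $\alpha$. Under mild conditions their risks approach $\alpha$ at the rate $\sqrt{n^{-1}\log\log n}$. They name online model updates as future work.

Two cases of updating are easy. If the models are independent of the calibration data, a union bound gives the rate $\sqrt{n^{-1}\log n}$, however often the model changes. If the $k$th model is calibrated on its own batch of $m_k$ fresh points, a union bound gives $\sqrt{m_k^{-1}\log k}$, however the model was trained. The second bound is eventually vacuous when the batches are bounded.

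Deployment lies between these cases. The calibration data can be kept from the trainer, but the thresholds are in use and can influence the next model. We show that this feedback has a price, and we compute it. Our contributions are the following.

1. For every procedure, some trainer makes the normalized distance $m_k(\alpha-\text{risk})$ at least as large as a uniform variable on $[0,1]$, in the sense of long-run frequencies. Releases that are invalid or have zero risk count as infinitely distant (Theorem 4.1).
2. We construct an anytime-valid procedure whose distance to $\alpha$ is at most $(1+o(1))/m_k+n^{-1/2+o(1)}$. It attains the uniform law when the first term dominates polynomially (Theorem 4.4).
3. We obtain the optimal limiting distance for every update schedule, and a change in the optimal rate at $\sqrt n$ updates (Corollaries 4.6 and 4.7).

## 2 Problem Formulation

The calibration points $Z_i=(X_i,Y_i)$ are i.i.d. from an unknown distribution $P$ on an uncountable standard Borel space $\mathcal Z$, such as $\mathbb R^2$. We write $\mathcal D_n=(Z_1,\dots,Z_n)$ and fix $\alpha,\delta\in(0,1)$. All maps are assumed measurable.

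### 2.1 Risk of a Model

A *model* is a nested family of prediction sets $\mathcal C_\lambda$, $\lambda\in[-\infty,\infty]$. We identify it with its loss $\ell(\lambda,z)\in[0,1]$. The loss is non-increasing and right-continuous in $\lambda$, and $\ell(\infty,z)=0$. Losses in $[0,B]$ are covered by rescaling.

The risk is $R(\lambda)=\mathbb E_{Z\sim P}[\ell(\lambda,Z)]$. We write $\lambda^-$ for left limits, with $\ell((-\infty)^-,z)=1$. The model is *continuous* if $R(\lambda^-)=R(\lambda)$ for all $\lambda$.

**Example 2.1.** A real-valued score $s$ gives the sets $\{y:s(x,y)\le\lambda\}$ and the miscoverage loss $\ell(\lambda,z)=\mathbf 1\{s(z)>\lambda\}$. This model is continuous exactly when $s(Z)$ has no atoms.

### 2.2 Calibration under Feedback

A *schedule* is a known integer sequence $0=n_0<n_1<n_2<\cdots$, with batch sizes $m_k=n_k-n_{k-1}$. Release $k$ has two steps.

1. The *trainer* submits a model $\ell_k$, with risk function $R_k$. The model may depend on $P$, on the trainer's own randomness, and on $\lambda_1,\dots,\lambda_{k-1}$.
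2. The *procedure* publishes a threshold $\lambda_k$. It may use $\mathcal D_{n_k}$, its own randomness, and the entire functions $\ell_1,\dots,\ell_k$.

The sample-conditional risk and the *slack* of the release are
$$\rho_k=R_k(\lambda_k),\qquad \Delta_k=\alpha-\rho_k .$$
A trainer is continuous if all its models are continuous under $P$. Some threshold then has zero slack at each release.

**Example 2.2.** A trainer with separate training data may give extra weight to examples whose scores lie near the current threshold. Its next model then depends on the calibration data, although it has never seen them.

**Example 2.3.** Applied to the current model, the rule of Hultberg et al. (2026) is
$$\lambda_k=\inf\Big\{\lambda:\ \frac1{n_k}\sum_{i\le n_k}\ell_k(\lambda,Z_i)\le\alpha-\gamma_k\Big\},\tag{1}$$
where $\inf\emptyset=\infty$ and the correction $\gamma_k$ has order $\sqrt{n_k^{-1}\log\log n_k}$.

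### 2.3 Anytime Validity under Updates

**Definition 2.4.** A procedure is *anytime-valid under updates* if, for every $P$ and every trainer,
$$\boxed{\ \mathbb P\big(\forall k:\ \rho_k\le\alpha\big)\ge1-\delta.\ }\tag{2}$$

Always publishing $\infty$ satisfies (2), so the question is how small the slack can be. We count the valid releases that have positive risk and small slack:
$$N_k(g)=\#\{j\le k:\rho_j>0,\ 0\le\Delta_j\le g\},$$
$$F_k(x)=\tfrac1k\,\#\{j\le k:\rho_j>0,\ 0\le m_j\Delta_j\le x\}.$$

## 3 Related Work

**Anytime-valid risk control.** Sample-conditional guarantees at one sample size are due to Vovk (2012) and Bates et al. (2021). Xu et al. (2024) and Hultberg et al. (2026) make them uniform in time. The latter show that their rate is optimal among deterministic corrections in (1). Duchi and Haque (2024) prove a lower bound of the same order for general time-uniform estimators. These lower bounds concern a fixed target and vanish with $n$. The obstruction studied here can have constant size.

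**Conformal prediction with changing models.** Scharfstein and Kuchibhotla (2026) obtain time-uniform coverage while retraining on past data. They update at geometrically spaced times and calibrate each score on later observations. Cheng et al. (2026) treat sequentially trained models with guarantees of the marginal type. Yang et al. (2026) use fresh folds when scores adapt to earlier thresholds. We keep the calibration data from the trainer, allow any schedule, and optimize over all ways of reusing the data.

**Adaptive data analysis.** Dwork et al. (2015) and Bassily et al. (2016) study the reuse of a sample for adaptively chosen means, and Marchant and Rubinstein (2025) allow the sample to grow. Feldman and Steinke (2017) and Blanc (2023) answer $k$ adaptive median queries with about $\sqrt k$ samples, times factors that grow with the size of a finite range. Their bounds do not cover arbitrary real-valued scores.

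**Sources of the techniques.** Masking queries with one-time pads, and removing sample points once they are identified, come from Hardt and Ullman (2014) and Steinke and Ullman (2015). That an interior point of a sample can identify one of its members is due to Bun et al. (2015). Our use of Ramsey's theorem follows Alon et al. (2019).

In the upper bound, drawing candidate thresholds from unprotected data resembles semi-private learning (Beimel et al., 2013). We use multiplicative weights as in Hardt and Rothblum (2010), and transcript counting as in Dwork et al. (2015). The recursion in which each estimator is corrected by another and learns from the corrections is an idea from robust streaming; see Gribelyuk et al. (2026), who also address adaptive mean queries. We claim none of these devices as new, and we prove the versions that we need. Our contribution is the exact constant, the limit law, and a procedure that attains both.

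## 4 Main Results

We give the lower bound first, then the matching procedure, and then the resulting optimal rates. All proofs are in Appendix B.

### 4.1 A Lower Bound for All Procedures

**Intuition.** If the numerical values of the scores carry no usable information, the procedure can place a threshold only next to a calibration point. Publishing the threshold reveals that point, and the next model can move it away. Each point therefore serves as a threshold only once. A batch of $m$ points supplies on average $mg$ points whose risk lies in $[\alpha-g,\alpha]$. Every release in that window uses one of them, so staying in the window requires $mg\ge1$.

**Theorem 4.1.** *Let the loss be miscoverage. For every schedule and every procedure, there are a distribution $P$ and a deterministic continuous trainer such that, almost surely,*
$$\limsup_{k\to\infty}\frac{N_k(g)}{n_k}\le g\qquad\text{for all }g\ge0.\tag{3}$$
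*If $(m_k)$ is non-decreasing, then also, almost surely,*
$$\limsup_{k\to\infty}F_k(x)\le x\qquad\text{for all }x\ge0.\tag{4}$$

The theorem does not assume validity, and one distribution serves for the whole infinite sequence. Suppose, for example, that the model changes after every observation. Taking $g=\alpha$ in (3) shows that, on the event in (2), at most a fraction $\alpha$ of the releases have positive risk in the long run. At all other releases, the threshold is at or above the essential supremum of the score.

For the rule (1), a much simpler trainer suffices, and it needs no knowledge of $P$.

**Proposition 4.2.** *Let $P$ be any distribution and let $s_1:\mathcal Z\to(0,1)$ be a score such that $s_1(Z)$ has no atoms. Consider the miscoverage loss and the trainer*
$$s_{k+1}(z)=s_k(z)\,\mathbf 1\{s_k(z)\ne\lambda_k\}.$$
*Every $s_k$ equals $s_1$ outside a $P$-null set. The rule (1), with arbitrary and possibly data-dependent corrections, satisfies the conclusions of Theorem 4.1.*

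*If moreover $(m_k)$ is non-decreasing and $m_k\big(|\gamma_k|+\sqrt{n_k^{-1}\log n_k}\big)\to0$ almost surely, then*
$$\tfrac1k\,\#\{j\le k:\rho_j>\alpha\}\to1\qquad\text{almost surely.}$$

The last statement applies to the correction of Hultberg et al. (2026) for constant batch sizes, and for $m_k=\lceil k^b\rceil$ with $0<b<1$.

**Remark 4.3.** The trainer in Theorem 4.1 must also defeat procedures that round or perturb the threshold, or that inspect the model and try to undo the update. It uses scores with an enormous range. This is to be expected in view of the finite-range results cited in Section 3.

### 4.2 A Matching Procedure

**Intuition.** We spend calibration points in the way that the lower bound suggests. Almost all points are *candidates*. Each proposes one threshold and is then discarded. The risk of a proposal is uniform on $[0,1]$, so finding one in a window of width $g$ takes $1/g$ candidates on average.

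A vanishing fraction of the points forms a reusable *holdout*, which checks the proposals. Only proposals near the edges of the window reveal anything about the holdout. Randomizing those decisions reduces what they reveal.

Let $(g_k)$ be positive and non-increasing, with
$$\lim_{k}g_k<\alpha\qquad\text{and}\qquad\sum_{j\le k}\frac1{g_j}\le n_k\quad\text{for all }k.\tag{5}$$
The main example is $g_k=1/m_k$, when $(m_k)$ is non-decreasing and eventually exceeds $1/\alpha$.

Release $k$ belongs to *epoch* $\nu_k=\lfloor\log_2n_k\rfloor$. The parameters of epoch $\nu$ are
$$J=\lceil\sqrt\nu\,\rceil,\qquad h=2^{\nu-J},\qquad\tau=8^J2^{-\nu/2},\qquad\sigma=32^J2^{-\nu/2}.\tag{6}$$
For each $\nu\ge\nu_0$, the first $(J+1)h$ points with indices in $(2^{\nu-1},2^\nu]$ form the holdout of epoch $\nu$. The remaining points, in order, are the candidates $Z'_1,Z'_2,\dots$. Put
$$\tilde g_k=(1+4/\nu_k)\,g_k+n_k^{-1/2}.$$
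Let $\pi_k:\mathbb R\to[0,1]$ be the trapezoid that equals one on $[\alpha-\tilde g_k-4\sigma,\ \alpha-2\sigma]$ and falls linearly to zero over a ramp of length $\sigma$ on each side.

Before a release $k_0$ we publish $\infty$. The constants $\nu_0$ and $k_0$ are fixed in Appendix B.3. Release $k\ge k_0$ proceeds as follows.

1. If $\mathcal D_{n_k}$ contains no unused candidate, publish $\infty$. Otherwise take the earliest one, $Z'_t$. Draw independent uniform variables $V_t,V'_t$ on $[0,1]$ and set
$$\theta_t=\inf\{\lambda:\ell_k(\lambda,Z'_t)\le V_t\},\qquad q_t(z)=V'_t\,\ell_k(\theta_t,z)+(1-V'_t)\,\ell_k(\theta_t^-,z).$$
2. Use the holdout of the current epoch to compute an estimate $\hat U_t$ of $U_t=\int q_t\,dP$, as specified in Appendix B.2.
3. With probability $\pi_k(\hat U_t)$, accept the candidate and publish $\lambda_k=\theta_t$. Otherwise return to step 1. In both cases the candidate is never used again.

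**Theorem 4.4.** *Assume (5). For every $P$ and every trainer, the following statements hold together with probability at least $1-\delta$.*

*(a) We have $\rho_k\le\alpha$ for all $k$.*

*(b) If the trainer is continuous, then for all sufficiently large $k$,*
$$\Delta_k\le\tilde g_k+6\sigma=(1+o(1))\,g_k+n_k^{-1/2}e^{O(\sqrt{\log n_k})}.$$

*(c) If in addition $g_k=1/m_k$ and $m_k=O(n_k^{1/2-c})$ for some $c>0$, then $F_k(x)\to x$ for all $x\in[0,1]$.*

Part (c) gives equality in (4) for all $x\in[0,1]$ at once.

**Remark 4.5.** Validity requires no continuity. The mixture defining $q_t$ is a randomized form of the interpolation that Hultberg et al. (2026) use at jumps of the risk. For a general trainer, the proof gives (b) with $\alpha-R_k(\lambda_k^-)$ in place of $\Delta_k$.

### 4.3 Optimal Slack and Optimal Rates

**Corollary 4.6 (Every schedule).** *The smallest $\Delta$ for which some procedure guarantees*
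$$\mathbb P\Big(\forall k:\rho_k\le\alpha\ \text{ and }\ \limsup_k\Delta_k\le\Delta\Big)\ge1-\delta$$
*for all $P$ and all continuous trainers is*
$$\boxed{\ \Delta^*=\min\Big\{\alpha,\ \limsup_{k\to\infty}\frac k{n_k}\Big\}.\ }$$
*In particular, validity and asymptotic tightness are compatible if and only if $k/n_k\to0$.*

The value $\Delta^*$ does not depend on $\delta$. For rates, call an exponent $\beta$ *attainable* if some procedure satisfying (2) has $\Delta_k=O(n_k^{-\beta})$ with probability at least $1-\delta$, for all $P$ and all continuous trainers.

**Corollary 4.7 (Rate optimality).** *Let $\delta<1/2$ and $m_k=\lceil k^b\rceil$ with $b>0$. The number of updates among the first $n$ points then has order $n^a$, where $a=1/(1+b)$. The supremum of the attainable exponents is $\min\{1-a,1/2\}$.*

Thus about $\sqrt n$ updates are compatible with the fixed-model rate, up to a factor $n^{o(1)}$. With polynomially more updates, the slack is governed by $1/m_k$. For comparison, calibrating on fresh batches gives the exponent $(1-a)/2$.

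## 5 Numerical Illustration

We evaluate the formulas for $\alpha=10\%$ and a constant batch size $m$. No simulation is involved. On the event in (2),
$$\frac1k\sum_{j\le k}\rho_j=\int_0^\alpha\frac{N_k(g)}k\,dg .$$
By (3) and Fatou's lemma, the long-run average risk against the trainer of Theorem 4.1 is therefore at most $\int_0^\alpha\min\{1,mg\}\,dg$.

| Batch size $m$ | 1 | 5 | 10 | 20 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Best guarantee on $\liminf_k\rho_k$ | 0 | 0 | 0 | 5% | 9% | 9.9% |
| Upper bound on the average risk | 0.5% | 2.5% | 5% | 7.5% | 9.5% | 9.95% |

For $m>10$, the procedure of Theorem 4.4 attains both rows.

## 6 Conclusion

When published thresholds can influence later models, each informative release costs one calibration point near the target quantile. This determines the optimal limiting slack for every schedule, and the optimal exponent for polynomial schedules.

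Some questions remain. For $a\le1/2$, our upper and lower rates differ by a factor $e^{O(\sqrt{\log n})}$. The procedure has a very long burn-in, so it establishes sharpness and is not proposed for practice. The lower bound is a worst case over trainers, and it concerns procedures that publish one threshold for the current model. It does not cover falling back on an old model or randomizing the threshold at test time. Restrictions on the trainer, such as a common bound on the score densities, may permit smaller slack.

## Appendix A. Background: Two Lemmas

The first lemma provides increasing numbers for which no rule can find a point between two consecutive unobserved entries.

**Lemma A.1.** *For every $N\ge3$ and $\eta>0$, there are an integer $L$ and random integers $1\le w_1<\dots<w_N<L$ with the following property. For every $S\subseteq\{1,\dots,N\}$ and every $[-\infty,\infty]$-valued function $\phi$ of $w_S=(w_l)_{l\in S}$,*
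$$\mathbb P\big(\exists\,l<N:\ l\notin S,\ l+1\notin S,\ w_l\le\phi(w_S)<w_{l+1}\big)\le\eta.$$

*Proof.* Consider a finite zero-sum game. The first player chooses an $N$-subset $w$ of $\{1,\dots,L-1\}$. The second chooses maps $\phi_1,\dots,\phi_{N-1}$ from $(N-2)$-subsets to $\{0,\dots,L\}$, and receives
$$\sum_{l<N}\mathbf 1\big\{w_l\le\phi_l(w\setminus\{w_l,w_{l+1}\})<w_{l+1}\big\}.$$

Fix a mixed strategy of the second player. For an $(N-1)$-subset $v=\{v_1<\dots<v_{N-1}\}$, let $p_l(v)=\mathbb P(\phi_l(v\setminus\{v_l\})<v_l)$. The expected payoff against $w$ equals
$$\sum_{l<N}\big[p_l(w\setminus\{w_l\})-p_l(w\setminus\{w_{l+1}\})\big].$$
Colour $v$ by the vector $(\lfloor Np_l(v)/\eta\rfloor)_{l<N}$. The number of colours depends only on $N$ and $\eta$. By Ramsey's theorem, if $L$ is large enough in terms of $N$ and $\eta$, some $w$ has all its $(N-1)$-subsets of the same colour. The expected payoff against this $w$ is at most $\eta$.

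By the minimax theorem, one distribution of $w$ holds the expected payoff to at most $\eta$ against all choices of the maps. Given $S$ and $\phi$, for each $l$ with $l,l+1\notin S$ let $\phi_l$ be $\phi(w_S)$, clipped to $[0,L]$ and rounded down. Choose the other maps arbitrarily. The payoff is then at least the indicator of the event in the statement. ∎

The second lemma shows that a sample reweighted after each error is unlikely to make many errors.

**Lemma A.2.** *Let $z_1,\dots,z_h$ be i.i.d. from $P$. Let $f_1,\dots,f_T$ be fixed functions, each with $P$-mean zero and values in an interval of length one. Let $0<\epsilon\le1/T$. Let $\mu_s$ be the probability vector with $\mu_s(i)\propto\exp(-\epsilon\sum_{u<s}f_u(z_i))$. Then*
$$\mathbb P\Big(\sum_i\mu_s(i)f_s(z_i)>\epsilon\ \text{ for all }s\le T\Big)\le e^{-h\epsilon^2T/4}.$$

*Proof.* Put $G=\epsilon\sum_{s\le T}f_s$. Then $G$ has mean zero and $|G|\le1$. On the event in question, Hoeffding's lemma gives
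$$\sum_i\mu_s(i)e^{-\epsilon f_s(z_i)}\le e^{-\epsilon^2+\epsilon^2/8}\qquad\text{for each }s.$$
The product over $s$ telescopes. Since $\epsilon^2T\le1$,
$$\frac1h\sum_ie^{-G(z_i)}\le e^{-7\epsilon^2T/8}\le1-\frac{\epsilon^2T}2.\tag{7}$$

For $|x|\le1$ we have $\frac12(1-e^{-x})\le\log(1+x/2)$. Indeed, the two sides agree at zero, and the derivative of the right side minus the left has the sign of $e^x-1-x/2$. On $[-1,1]$ this is the sign of $x$. Hence
$$\mathbb E\exp\Big(\tfrac12\sum_i\big(1-e^{-G(z_i)}\big)\Big)\le\prod_i\mathbb E\big[1+G(z_i)/2\big]=1.$$
Under (7) the exponent is at least $h\epsilon^2T/4$. Markov's inequality finishes the proof. ∎

## Appendix B. Derivations

### B.1 The Lower Bound

We first isolate the counting argument. Put $\zeta_k=1/(kn_k)$.

**Lemma B.1.** *Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$. Suppose that, almost surely, every sufficiently large $k$ with $\rho_k\in(0,\alpha]$ has an index $i_k\le n_k$ such that*

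- *$|\rho_k-U_{i_k}|\le\zeta_k$, and*
- *$i_j\ne i_k$ whenever $\sqrt k\le j<k$ and $i_j$ is defined.*

*Then (3) holds almost surely, and so does (4) if $(m_k)$ is non-decreasing.*

*Proof.* For large $k$, the indices $i_j$ with $\sqrt k\le j\le k$ are distinct and at most $n_k$. By monotonicity it suffices to treat rational $g$ and $x$. Fix a rational $\epsilon>0$.

For large $k$,
$$N_k(g)\le\sqrt k+\#\{i\le n_k:\alpha-U_i\in[-\epsilon,g+\epsilon]\}.$$
The strong law of large numbers and $k\le n_k$ give $\limsup N_k(g)/n_k\le g+2\epsilon$. Letting $\epsilon\downarrow0$ proves (3).

For (4), call an index $i\in(n_{b-1},n_b]$ *useful* if $m_b(\alpha-U_i)\in[-\epsilon,x+\epsilon]$. Suppose that a large $j$ is counted in $F_k(x)$. Since $m_j\zeta_j\le1/j$, we have $m_j(\alpha-U_{i_j})\in[-\epsilon,x+\epsilon]$. The batch $b$ containing $i_j$ has $b\le j$, so $m_b\le m_j$ and $i_j$ is useful. Thus, for large $k$,
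$$kF_k(x)\le\sqrt k+\#\{\text{useful }i\le n_k\}.$$
The numbers of useful indices in different batches are independent, with means and variances at most $x+2\epsilon$. Kolmogorov's strong law gives $\limsup F_k(x)\le x+2\epsilon$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 4.1.** By the Borel isomorphism theorem we may take $\mathcal Z=\mathbb N_0^{\mathbb N}\times[0,1)$. We draw the distribution and the trainer at random, and fix them at the end.

*The distribution.* Choose increasing powers of two $M_j\ge2^j/\zeta_{j^2}$. Then
$$\sum_{j\ge\sqrt k}\frac1{M_j}\le\zeta_k.\tag{8}$$
The *cells* of release $k$ are the intervals $[(c-1)/M_k,c/M_k)$ for $c=1,\dots,M_k$. These partitions are nested. Let $c_k(y)$ be the index of the cell containing $y$.

For each $k$, take $L_k$ and $w^k$ from Lemma A.1 with $N=2M_k+1$ and $\eta=2^{-k}$. For each cell draw a key $\kappa_k(c)$ uniformly from $\{0,\dots,L_k-1\}$. All vectors $w^k$ and all keys are independent. Given the keys, $P$ is the law of $(X,Y)$, where $Y$ is uniform on $[0,1)$ and $X=(\kappa_k(c_k(Y)))_{k\ge1}$.

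*The trainer.* If $\lambda_j\in[w^j_{2c-1},w^j_{2c+1})$ for some $c$, let $A_j$ be cell $c$ of release $j$. Otherwise let $A_j=\emptyset$. A cell of release $k$ is *retired* if it is contained in
$$\bar A_k=\bigcup_{\sqrt k\le j<k}A_j .$$
By nesting, every other cell is disjoint from $\bar A_k$.

Set $v_k(c)=0$ for retired cells and $v_k(c)=w^k_{2c}$ for the others. The trainer submits
$$s_k(x,y)=\big[(x_k+a_k(c_k(y)))\bmod L_k\big]+y,\qquad a_k(c)=(v_k(c)-\kappa_k(c))\bmod L_k .$$
The table $a_k$ determines the entire function $s_k$. Under $P$ we have $s_k(Z)=v_k(c_k(Y))+Y$, which has no atoms.

*A threshold points to a calibration point.* Call a cell of release $k$ *occupied* if it contains one of $Y_1,\dots,Y_{n_k}$. Let $S_k$ be the set of occupied cells that are not retired. We claim that
$$\mathbb P\big(\lambda_k\in[w^k_{2c-1},w^k_{2c+1})\text{ for some }c\notin S_k\big)\le2^{-k}.\tag{9}$$

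Condition on all $Y_i$, the procedure's randomness, $w^1,\dots,w^{k-1}$, all keys $\kappa_j$ with $j\ne k$, and the keys $\kappa_k(c)$ of occupied cells. This fixes $\mathcal D_{n_k}$, all earlier models and thresholds, and $S_k$. It does not change the law of $w^k$.

The keys of the unoccupied cells are still independent and uniform. Their table entries $a_k(c)$ are therefore independent and uniform whatever the value of $w^k$. We may condition on these entries too, again without changing the law of $w^k$.

The remaining entries depend on $w^k$ only through $(w^k_{2c})_{c\in S_k}$, and hence so does $\lambda_k$. If $c\notin S_k$, none of $2c-1$, $2c$, $2c+1$ lies in $S=\{2c':c'\in S_k\}$. Lemma A.1 now gives (9). By the Borel–Cantelli lemma, almost surely the event in (9) occurs for only finitely many $k$.

*The resulting risks.* Take $k$ large and write $|\cdot|$ for Lebesgue measure. If $\lambda_k<w^k_1$, then $\rho_k\ge1-|\bar A_k|\ge1-\zeta_k>\alpha$. If $\lambda_k\ge w^k_{2M_k+1}$, then $\rho_k=0$. So $\rho_k\in(0,\alpha]$ forces $\lambda_k\in[w^k_{2c-1},w^k_{2c+1})$ for some $c\in S_k$. Choose $i_k\le n_k$ with $Y_{i_k}$ in cell $c$.

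Retired cells and cells to the left of $c$ have scores below $\lambda_k$. Cells to the right of $c$ that are not retired have scores above $\lambda_k$. With $U_i=1-Y_i$, inequality (8) gives
$$|\rho_k-U_{i_k}|\le1/M_k+|\bar A_k|\le\zeta_k .$$
If $\sqrt k\le j<k$ and $i_j$ is defined, then $Y_{i_j}\in A_j\subseteq\bar A_k$, whereas $Y_{i_k}\notin\bar A_k$. Hence $i_j\ne i_k$.

By Lemma B.1, the conclusions hold almost surely under the joint law. By Fubini's theorem, they hold almost surely for some fixed value of the keys and of $(w^k)$. That value specifies $P$ and a deterministic continuous trainer. ∎

**Proof of Proposition 4.2.** By induction, $s_k(z)=0$ if $s_1(z)\in\{\lambda_1,\dots,\lambda_{k-1}\}$, and $s_k(z)=s_1(z)$ otherwise. The exceptional set is $P$-null, so all the models have the same continuous risk function $R$. The variables $U_i=R(s_1(Z_i))$ are i.i.d. uniform.

The threshold (1) is either infinite or one of the values $s_k(Z_i)$ with $i\le n_k$. If $\rho_k\in(0,\alpha]$, the threshold is finite and nonzero. It then equals some $s_1(Z_{i_k})$ and differs from all earlier thresholds. Thus $\rho_k=U_{i_k}$ with distinct indices, and Lemma B.1 applies.

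For the last claim, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$\mathbb P\Big(\sup_\lambda\Big|\frac1n\sum_{i\le n}\mathbf 1\{s_1(Z_i)>\lambda\}-R(\lambda)\Big|>\sqrt{n^{-1}\log n}\Big)\le\frac2{n^2}.$$
Almost surely this event occurs finitely often. Put $d_k=|\gamma_k|+\sqrt{n_k^{-1}\log n_k}$. Since $s_k\le s_1$, for large $k$ a threshold with risk $\alpha-d_k>0$ is feasible in (1). Hence $\rho_k\ge\alpha-d_k$.

Since $m_kd_k\to0$, for any $x>0$ all but finitely many valid releases $j$ satisfy the conditions in the definition of $F_k(x)$. By (4), the limiting fraction of valid releases is at most $x$. Let $x\downarrow0$. ∎

### B.2 The Holdout Estimator

Let $\mathcal F_{t-1}$ be generated by all holdouts, the trainer's randomness, and the first $t-1$ candidates with their auxiliary variables and decisions. It determines the release $k(t)$ at which candidate $t$ is examined, and the model of that release.

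We have $\theta_t>\lambda$ exactly when $\ell_{k(t)}(\lambda,Z'_t)>V_t$. Therefore $\mathbb P(\theta_t>\lambda\mid\mathcal F_{t-1})=R_{k(t)}(\lambda)$. The variable
$$U_t=V'_tR_{k(t)}(\theta_t)+(1-V'_t)R_{k(t)}(\theta_t^-)$$
is thus the randomized probability integral transform of $\theta_t$, and
$$U_t\mid\mathcal F_{t-1}\sim\mathrm{Uniform}[0,1],\qquad R_{k(t)}(\theta_t)\le U_t\le R_{k(t)}(\theta_t^-).\tag{10}$$

**The estimator.** Fix an epoch $\nu$, with the parameters (6). Split its holdout into blocks $H_1,\dots,H_{J+1}$ of size $h$, and put
$$\epsilon_l=3^{-l}\tau\quad(0\le l\le J),\qquad T_l=\big\lceil2^{-J(l-1)}/\tau\big\rceil\quad(1\le l\le J).$$
Each block carries probability weights. They are uniform at the start of the epoch and are kept from one query to the next. For the current query $q_t$, let $x_l$ denote its weighted mean on $H_l$.

The weights of $H_{J+1}$ never change. For $l=J,J-1,\dots,1$, in this order, run the following loop.

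> While $|x_l-x_{l+1}|>2\epsilon_l$ and level $l$ has made fewer than $T_l$ corrections in this epoch, make a *correction*. That is, set $\varsigma=\operatorname{sign}(x_l-x_{l+1})$, multiply the weight of each $z\in H_l$ by $e^{-\epsilon_l\varsigma q_t(z)}$, renormalize, and recompute $x_l$.

The estimate $\hat U_t$ is the final value of $x_1$.

**Lemma B.2.** *There is an absolute constant $\nu_*$ with the following property. For every $P$, every trainer and every epoch $\nu\ge\nu_*$, with probability at least $1-(J+1)e^{-2^J}$ all candidates examined in the epoch satisfy $|\hat U_t-U_t|\le\tau$.*

*Proof.* Put $Q=2^{\nu+1}$. All candidates examined in the epoch have $t\le Q$. For large $\nu$ we have $\tau\le1$, and the definitions give
$$\epsilon_lT_l\le1,\qquad T_{l-1}\le2^JT_l,\qquad T_J=1,\qquad1/\tau\le T_1\le2/\tau,$$
$$h\tau^2=32^J,\qquad h\epsilon_l^2\ge3^J,\qquad Q\tau^2=2\cdot64^J,\qquad\log(2Q+1)\le J^2+3.$$

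Say that level $J+1$ *fails* when $|x_{J+1}-U_t|>\epsilon_J$. Say that level $l\le J$ *fails* when it makes its $T_l$th correction. Let $E_l$ be the event that the first failure of the epoch, in order of execution, is at level $l$.

Before the first failure, every completed loop ends with $|x_l-x_{l+1}|\le2\epsilon_l$. Downward induction on $l$ gives $|x_l-U_t|\le3\epsilon_l=\epsilon_{l-1}$ at the end of that loop. In particular, $|\hat U_t-U_t|\le\tau$. Also, every correction at level $l$, up to and including the first failure, is made when
$$\varsigma\,(x_l-U_t)>2\epsilon_l-\epsilon_l=\epsilon_l.\tag{11}$$
It remains to show that $\mathbb P(E_l)\le e^{-2^J}$ for each $l$.

The *record* of level $l$ is the list of the pairs $(t,\varsigma)$ of its corrections. It has at most $(2Q+1)^{T_l}$ possible values.

*Levels $2\le l\le J+1$.* Realize the acceptance decisions with independent uniform coins. Condition on all data and all randomness except $H_l,\dots,H_{J+1}$.

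The record of level $l-1$ then determines every query of the epoch. Indeed, this record and the queries so far determine $x_{l-1}$. They therefore determine the lower levels, the decision, and the next query. Each possible record thus yields a sequence of queries that does not depend on $H_l$.

For $l\le J$, a record of level $l$ with $T_l$ entries selects functions $\varsigma(q_t-U_t)$ from this sequence. On $E_l$, inequality (11) shows that the event of Lemma A.2 occurs on $H_l$ for the actual pair of records. A union bound over all pairs gives, for large $J$,
$$\log\mathbb P(E_l)\le(T_{l-1}+T_l)(J^2+3)-\tfrac143^JT_l\le-T_l\Big[\tfrac143^J-(2^J+1)(J^2+3)\Big]\le-2^J.$$
For the last level, Hoeffding's inequality and $T_J=1$ give
$$\mathbb P(E_{J+1})\le(2Q+1)\cdot2Q\,e^{-2h\epsilon_J^2}\le e^{-2^J}.$$

*Level 1.* We compare with an experiment in which the decisions ignore the holdout. Put $r=\tau/\sigma=4^{-J}$. Call $U_t$ *marginal* if it lies within distance $\tau$ of a ramp of $\pi_{k(t)}$, and define
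$$\bar p_t=\begin{cases}r+(1-2r)\,\pi_{k(t)}(U_t)&\text{if }U_t\text{ is marginal},\\ \pi_{k(t)}(U_t)&\text{otherwise.}\end{cases}$$

Under the law $\bar{\mathbb P}$, the candidates of this epoch are accepted with probabilities $\bar p_t$. The estimator is still run, but its output is ignored. The queries are then independent of $H_1$. Lemma A.2 and a union bound over the records of level 1 give
$$\bar{\mathbb P}(E_1)\le(2Q+1)^{T_1}e^{-h\epsilon_1^2T_1/4}.\tag{12}$$

Under a second law $\tilde{\mathbb P}$, the acceptance probability is $p_t=\pi_{k(t)}(\hat U_t)$ as long as no failure has occurred, and $p_t=\bar p_t$ afterwards. This law agrees with the actual procedure up to the first failure, so $\tilde{\mathbb P}(E_1)=\mathbb P(E_1)$.

The trapezoid is $1/\sigma$-Lipschitz, and $|\hat U_t-U_t|\le\tau$ before a failure. Hence $|p_t-\bar p_t|\le2r$ when $U_t$ is marginal, and $p_t=\bar p_t$ otherwise. The likelihood ratio $\mathcal L=d\tilde{\mathbb P}/d\bar{\mathbb P}$ is a product of at most $Q$ Bernoulli likelihood ratios $\mathcal L_t$. By (10),
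$$\bar{\mathbb E}[\mathcal L_t^2\mid\mathcal F_{t-1}]\le1+4r^2\int_{\text{marginal }u}\frac{du}{\bar p(u)(1-\bar p(u))},$$
where $\bar p(u)$ is the value of $\bar p_t$ when $U_t=u$.

Each of the two ramps contributes at most
$$\frac{2\sigma}{1-2r}\log\frac{1-r}r\le4\sigma\log(1/r)$$
to the integral. The other marginal values have total length at most $4\tau$ and integrand at most $2/r$, so they contribute at most $8\sigma$. Therefore
$$\bar{\mathbb E}[\mathcal L^2]\le\exp\big(32\,Q\tau r\log(e/r)\big).$$
The Cauchy–Schwarz inequality gives $\mathbb P(E_1)^2\le\bar{\mathbb E}[\mathcal L^2]\,\bar{\mathbb P}(E_1)$. Together with (12), this yields
$$\log\mathbb P(E_1)\le\frac1\tau\Big[32\cdot16^J(1+2J)+(J^2+3)-\frac{32^J}{72}\Big]\le-2^J$$
for large $J$. ∎

### B.3 The Upper Bound

**Proof of Theorem 4.4.** Choose $\nu_0\ge\max\{\nu_*,9\}$ so that the failure probabilities in Lemma B.2 sum to at most $\delta$ over $\nu\ge\nu_0$. For these epochs $J\ge3$, so the holdouts fit in their index ranges. Choose $k_0$ so that $\nu_k\ge\nu_0$ and $\tilde g_k+6\sigma<\alpha$ for all $k\ge k_0$. This is possible by (5).

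Let $\mathcal E$ be the event that $|\hat U_t-U_t|\le\tau$ for all candidates in all epochs. Then $\mathbb P(\mathcal E)\ge1-\delta$. For $k\ge k_0$, define the windows
$$W_k=[\alpha-\tilde g_k-3\sigma,\ \alpha-3\sigma]\ \subset\ W_k^+=[\alpha-\tilde g_k-6\sigma,\ \alpha]\ \subset\ (0,\alpha].$$
Since $\tau\le\sigma$, on $\mathcal E$ we have
$$U_t\in W_{k(t)}\ \Longrightarrow\ \text{candidate }t\text{ is accepted}\ \Longrightarrow\ U_t\in W^+_{k(t)}.\tag{13}$$

*Part (a).* A release that accepts no candidate has risk zero. On $\mathcal E$, a release that accepts candidate $t$ has $\rho_k\le U_t\le\alpha$, by (10) and (13).

*Part (b).* We show that, almost surely on $\mathcal E$, only finitely many releases run out of candidates. The holdout of epoch $\nu$ has size $o(2^\nu/\nu)$. Hence the number $C_k$ of candidates in $\mathcal D_{n_k}$ is at least $n_k(1-1/\nu_k)$ for large $k$. By (5) and $\nu_k\ge4$,
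$$\sum_{j=k_0}^k\frac1{\tilde g_j}\le\frac{n_k}{1+4/\nu_k}\le n_k(1-2/\nu_k).$$

Let $I_t=\mathbf 1\{U_t\in W_{k(t)}\}$, which has conditional mean $\tilde g_{k(t)}$. Consider
$$\Sigma_k=\sum_{t\le C_k}\mathbf 1\{k(t)\le k\}\Big(1-\frac{I_t}{\tilde g_{k(t)}}\Big).$$
On $\mathcal E$, each release examines at most one candidate with $I_t=1$. If release $k$ runs out, all $C_k$ candidates have been examined, and so
$$\Sigma_k\ge C_k-\sum_{j=k_0}^k\frac1{\tilde g_j}\ge\frac{n_k}{\nu_k}.$$

We have $1/\tilde g_j\le\sqrt{n_k}$ for $j\le k$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Each summand of $\Sigma_k$ therefore has conditional moment generating function at most $\exp(u^2\sqrt{n_k}/2)$ at every $u\ge0$. Chernoff's bound gives
$$\mathbb P(\Sigma_k\ge n_k/\nu_k)\le\exp\big(-\sqrt{n_k}/(2\nu_k^2)\big).$$
This is summable, because the $n_k$ are distinct integers.

So, almost surely on $\mathcal E$, every sufficiently late release accepts some candidate $t$. For that candidate, $R_k(\lambda_k^-)\ge U_t\ge\alpha-\tilde g_k-6\sigma$. For a continuous trainer, $R_k(\lambda_k^-)=\rho_k=U_t$. This proves (b) and Remark 4.5.

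*Part (c).* The assumption on $m_k$ gives $m_k\sigma\to0$ and $m_k|W_k^+|\to1$. For $k\ge k_0$, consider the first candidate $t$ examined at release $k$ with $U_t\in W_k^+$, and put
$$\xi_k=(\alpha-U_t)/|W_k^+| .$$
If there is no such candidate, let $\xi_k$ be a fresh uniform variable.

Whether candidate $t$ is reached at release $k$ without an earlier visit to $W_k^+$ during that release is determined by $\mathcal F_{t-1}$. By (10), $\xi_k$ is therefore uniform given the history before release $k$. Hence the $\xi_k$ are i.i.d. uniform.

Fix $\epsilon>0$ and work on $\mathcal E$. By (b) and (13), the candidate defining $\xi_k$ exists for all large $k$. If also $\xi_k\in[\epsilon,1-\epsilon]$, then for large $k$ its value $U_t$ lies in $W_k$, so it is accepted. In that case $\rho_k>0$ and $|m_k\Delta_k-\xi_k|\le\epsilon$. By the Glivenko–Cantelli theorem, every limit point of $F_k(x)$ lies within $2\epsilon$ of $x$, for all $x\in[0,1]$. Let $\epsilon\downarrow0$. ∎

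### B.4 The Corollaries

**Proof of Corollary 4.6.** Put $g_\infty=\limsup_kk/n_k$. If $g_\infty\ge\alpha$, always publishing $\infty$ attains $\Delta^*=\alpha$. Otherwise take $g_k=\sup_{j\ge k}j/n_j$. This sequence decreases to $g_\infty$ and satisfies $\sum_{j\le k}1/g_j\le k/g_k\le n_k$. Theorem 4.4 then attains $\Delta^*$.

Conversely, let $0\le\Delta<g<\Delta^*$. On the event in the corollary, all late releases have $0\le\Delta_j\le g<\alpha$, so $N_k(g)\ge k-O(1)$. Hence $\limsup N_k(g)/n_k\ge g_\infty>g$. For the distribution and trainer of Theorem 4.1, this event has probability zero. ∎

**Proof of Corollary 4.7.** Here $m_k$ has order $n_k^{1-a}$. Theorem 4.4 with $g_k=1/m_k$ attains every $\beta<\min\{1-a,1/2\}$.

Suppose that some $\beta>1-a$ is attainable. With probability at least $1-2\delta>0$, all releases are valid and $m_k\Delta_k\to0$. Then $F_k(1/2)\to1$, which contradicts (4).

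To exclude $\beta>1/2$ we use a standard two-point argument. Let $X$ be constant and let the trainer always submit $s(x,y)=y$. Under $P$, let $Y$ be uniform. Under $P'$, let it have density $1+u(2y-1)$, where $u=c/\sqrt{n_k}$ and $c\in(0,1)$.

A threshold with risk $\rho$ under $P$ has risk $\rho+u\rho(1-\rho)$ under $P'$. For large $k$, the latter exceeds $\alpha$ whenever $\rho\ge\alpha-u\alpha(1-\alpha)/2$. Since $\mathrm{KL}(P'\|P)\le u^2/3$, Pinsker's inequality bounds the total variation distance between the two laws of $\mathcal D_{n_k}$ by $c$. Validity under $P'$ therefore implies that, under $P$,
$$\mathbb P\big(\sqrt{n_k}\,\Delta_k\le c\,\alpha(1-\alpha)/2\big)\le\delta+c$$
for all large $k$. Applying Fatou's lemma and letting $c\downarrow0$ gives $\mathbb P(\sqrt{n_k}\,\Delta_k\to0)\le\delta<1-\delta$. ∎
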